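# SHARP THRESHOLDS FOR THE MAXIMUM LIKELIHOOD IDENTIFICATION OF REGULAR GRAMMARS

Claude

*Autonomous unpublished manuscript*

*Abstract: Collet, Galves and Lopes proved that Maximum Likelihood recovers an incidence matrix on a fixed lexicon from a sample of its Gibbs state. We let the class of candidates grow with the length n of the sample until it exhausts all irreducible regular grammars. Under their hypotheses, and with no penalty, the procedure tolerates a memory, or a number of states, of order log n. We compute the critical constant and the order of the logarithm of the error probability below it. Above it the procedure fails with probability tending to one. We also treat parental grammars of higher or infinite memory, and we characterize the potentials for which Minimum Entropy succeeds against all regular competitors.*

*key words: grammar identification, Gibbs states, sofic shifts, maximum likelihood, entropy.*
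*AMS Subject Classification: 37D35, 37B10, 62M09*
*Condensed title: Thresholds for identification*

## 1. INTRODUCTION

In this paper we ask how many hypotheses a learner can afford when acquiring a language from positive evidence. Formally, the learner sees $n$ symbols drawn from a Gibbs state with known potential and chooses the most likely subshift in some class. The question is how fast this class may grow with $n$. This introduction is informal, and the precise statements are in the next section.

Gold 1967 showed that regular languages cannot be identified from arbitrary positive texts. Collet, Galves and Lopes 1995 proposed a model in which the text is random and a potential, representing prosody, is known to the learner. Their main theorem says that Maximum Likelihood almost surely finds the parental grammar. Their candidates form a fixed finite set, the primitive matrices indexed by the lexicon, and can only constrain neighboring symbols.

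Infinite classes are usually handled by giving the learner a preference for simple hypotheses. Identification from random examples is then classical (cf. Horning 1969, Angluin 1988, Barron and Cover 1991). For the order of a Markov chain, penalized likelihood is studied in Csiszár and Shields 2000 and, with a cutoff of order $\log n$, in van Handel 2011. Maximum Likelihood for Gibbs states is studied in McGoff, Mukherjee, Nobel and Pillai 2015 and in Denker, Kesseböhmer, Lopes and Lopes 2024. There the subshift is fixed and the potential is unknown.

We keep the unpenalized procedure and determine where it breaks down. Suppose that the rarest allowed word of length $k$ has probability of order $e^{-\gamma k}$. Such words are known to govern the time needed to observe all words of length $k$ (cf. Fan, Schmeling and Troubetzkoy 2007, Jurga and Todd 2022). We show that $(\log n)/\gamma$ is the threshold for identification.

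The difficulty lies with grammars larger than the parental one, which no observation contradicts. In a fixed class they are eliminated by their excess of pressure. In a growing class this excess can be far smaller than $1/n$, and the constants in the Gibbs inequality then hide it. Our main estimate shows that the boundary terms in the likelihood ratio are themselves at most proportional to the excess of pressure.

Several tools come from elsewhere. Controlling perturbations of a finite Markov chain by passage times appears in Cho and Meyer 2000. The coupling in Lemma 3 is of the kind used in Bressaud, Fernández and Galves 1999. Section 4 uses the classical Hellinger bound for likelihood ratios. The loss of pressure caused by forbidding a word, which we need in Section 5, is studied in Lind 1989 and Ferguson and Pollicott 2012.

## 2. DEFINITIONS AND RESULTS

Fix a finite lexicon $\Lambda$, whose elements we call letters. An *automaton* is a finite set of states with a partially defined map $(q,x)\mapsto qx$, $x\in\Lambda$, which we extend to words. If $qw$ is defined we say that $w$ is *readable* from $q$. The automaton is irreducible if nonempty words lead from every state to every state. It is aperiodic if the lengths of its cycles have greatest common divisor one.

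A *grammar* is an irreducible automaton in which all transitions entering a given state carry the same letter. Equivalently, it is an irreducible matrix of zeros and ones whose indices are labeled by letters, distinct successors of an index having distinct labels. Any irreducible automaton gives a grammar if we record the last letter in the state.

The language $L(H)\subset\Lambda^{\mathbb N}$ consists of the sequences readable from some state of $H$, and $L_n(H)$ is the set of readable words of length $n$. These languages are exactly the irreducible sofic shifts (see Lind and Marcus 1995). We identify grammars with the same language.

Let $\mathcal S_k$ be the set of grammars with at most $k$ **states**. Let $\mathcal F_k$ be the set of grammars with **memory** at most $k$, i.e. those for which $L(H)$ contains every sequence whose subwords of length $k+1$ all lie in $L_{k+1}(H)$. Both sets are finite. The grammars of Collet, Galves and Lopes belong to $\mathcal F_1$.

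Fix a Hölder continuous potential $\phi$ on $\Lambda^{\mathbb N}$. For each $H$ there are a unique number $P(H)$, the pressure, and a unique shift invariant probability $\mu^H$ on $L(H)$ such that, for some constant $C_H$,

$$C_H^{-1}\le \frac{\mu^H[x_0\cdots x_{n-1}]}{e^{-nP(H)+\sum_{j<n}\phi(\sigma^j\underline x)}}\le C_H\qquad(\underline x\in L(H),\ n\ge1).\tag{1}$$

This measure is ergodic. It is the only maximizer of $h(\nu)+\int\phi\,d\nu$ on $L(H)$, where $h$ is the entropy, and the maximum is $P(H)$. These standard facts follow from Bowen 1975 and Ruelle 1978 applied to the paths of $H$.

Let $S_n$ be the sample formed by the first $n$ letters. For a finite class $\mathcal C$, the **Maximum Likelihood set** $\mathcal M^n(\mathcal C)$ consists of the $H\in\mathcal C$ which maximize $\mu^H[S_n]$.

From now on the parental grammar $G$ is aperiodic and $L(G)$ has more than one element. The sample is drawn from $\mu=\mu^G$. The letters $c$ and $C$ denote positive constants which depend only on $\Lambda$, $\phi$ and $G$, and may change from line to line. Define

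$$\gamma=P(G)-\min\Big\{\int\phi\,d\nu:\ \nu\text{ an invariant probability on }L(G)\Big\}.$$

Lemma 2 shows that $\gamma>0$. Our first theorem concerns memory.

**Theorem A.** *Let $G\in\mathcal F_k$, $k\geq 1$. If $H\in\mathcal F_k$ and $L(H)\supsetneq L(G)$, then $P(H)>P(G)$, and for all $n>k$ and $w\in L_n(G)$*

$$\mu^H[w]\le\mu[w]\,\exp\big\{-(P(H)-P(G))\,(n-Ce^{\gamma k})\big\}.\tag{2}$$

*Moreover, for all $n$,*

$$\mu\big(\mathcal M^n(\mathcal F_k)\ne\{G\}\big)\le\exp(Ck-cne^{-\gamma k}).\tag{3}$$

*In particular, if $G\in\mathcal F_{k_n}$ and $\gamma k_n\le\log n-\log\log n-C$ for large $n$, then almost surely $\mathcal M^n(\mathcal F_{k_n})=\{G\}$ for all large $n$.*

The next theorem allows both the competitors and the parental grammar to have infinite memory. Put $\gamma^*=\gamma$ if $G\in\mathcal F_1$. Otherwise define $\gamma^*$ like $\gamma$, taking the minimum over all invariant probabilities on $\Lambda^{\mathbb N}$. Then

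$$\gamma\le\gamma^*\le\log|\Lambda|+\max\phi-\min\phi,$$

and the last bound is known to the learner.

**Theorem B.** *If $G\in\mathcal S_k$ and $n\ge Cke^{\gamma^*k}$, then*

$$\mu\big(\mathcal M^n(\mathcal S_k)\ne\{G\}\big)\le\exp(Ck\log k-cne^{-\gamma k}).$$

*In particular, if $G\in\mathcal S_{k_n}$ and $\gamma^*k_n\le\log n-2\log\log n$ for large $n$, then almost surely $\mathcal M^n(\mathcal S_{k_n})=\{G\}$ for all large $n$.*

A single competitor provides the converse for both classes.

**Theorem C.** *For every $k\ge C$ there is $H\in\mathcal S_k$, which also belongs to $\mathcal F_k$ if $G$ has finite memory, such that for all $n$*

$$\mu\big(\mu^H[S_n]>\mu[S_n]\big)\ge(1-Ck/n)\exp(-Cne^{-\gamma k}).$$

*In particular, if $\gamma k_n-\log n\to\infty$, then $\mu(G\in\mathcal M^n(\mathcal S_{k_n}))\to0$. The same holds for $\mathcal F_{k_n}$ if $G$ has finite memory.*

Take for instance $G$ as in Collet, Galves and Lopes 1995, either of the two classes, and $k_n=\lfloor t\log n\rfloor$.

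- If $0<t<1/\gamma$, identification is almost sure. For large $n$ the error probability lies between $\exp(-Cn^{1-t\gamma})$ and $\exp(-cn^{1-t\gamma})$.
- If $t>1/\gamma$, the error probability tends to one.

Their main theorem is contained in the case $k_n=1$ of Theorem A. The same dichotomy holds for $\mathcal F_{k_n}$ whenever $G$ has finite memory, and for $\mathcal S_{k_n}$ whenever $\gamma^*=\gamma$. When $\gamma^*>\gamma$, we only locate the critical value of $t$ for $\mathcal S_{k_n}$ in the interval $[1/\gamma^*,1/\gamma]$.

Finally, let the **Minimum Entropy set** $\mathcal E^n(\mathcal C)$ consist of the minimizers of $h(\mu^H)$ among the $H\in\mathcal C$ with $S_n\in L_n(H)$. Collet, Galves and Lopes showed that in their class this procedure succeeds for small potentials and fails for certain large ones.

**Theorem D.** *The following statements are equivalent.*

*(i) For every fixed $k$ with $G\in\mathcal S_k$, the sets $\mathcal E^n(\mathcal S_k)$ converge almost surely to $\{G\}$.*

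*(ii) Either $L(G)=\Lambda^{\mathbb N}$, or $\mu$ maximizes $\int\phi\,d\nu$ among all invariant probabilities on $\Lambda^{\mathbb N}$.*

If $\mu$ is such a maximizer, it is also the Gibbs state of $2\phi$ on $L(G)$. By (1), all invariant probabilities on $L(G)$ then give $\phi$ the same mean. Outside this degenerate case and the case of the full shift, Minimum Entropy therefore fails however small the potential is.

## 3. PROOF OF THEOREM A

We first represent all the Gibbs states by Markov chains with a common distortion bound. We then compare these chains through a Harnack inequality. Subtracting a constant from $\phi$, we assume for the rest of the paper that $P(G)=0$.

Let $\Omega$ be the set of left infinite sequences, and let $\omega w$ be $\omega$ followed by the word $w$. Write $\omega\sim_j\omega'$ if the last $j\ge0$ letters agree. By Sinai's lemma (Lemma 1.6 in Bowen 1975, with time reversed), $\phi$ is cohomologous on $\Lambda^{\mathbb Z}$ to a function $\psi$ on $\Omega$ with $|\psi(\omega)-\psi(\omega')|\le b_0\theta^j$ for $\omega\sim_j\omega'$, where $0<\theta<1$. Fix $\omega_0\in\Omega$ and put

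$$W(w|\omega)=\exp\sum_{j=1}^{|w|}\psi(\omega w_1\cdots w_j),\qquad W(w)=W(w|\omega_0).$$

We write $\asymp$ for equality up to a factor between $c$ and $C$. Then $W(w|\omega)\asymp W(w)\asymp\exp\sum_{j<|w|}\phi(\sigma^j\underline x)$ for $\underline x\in[w]$, and $W(uv)\asymp W(u)W(v)$.

A *position* is a pair $z=(q,\omega)$, where $q$ is a state, and we set $zw=(qw,\omega w)$. A function $F\ge0$ of the position is *$B$-regular* if

$$F(q,\omega)\le e^{B\theta^j}F(q,\omega')\quad\text{whenever }\omega\sim_j\omega'.$$

It is *regular* if $B$ depends only on $\phi$ and $G$, and not on the automaton or the word under consideration. Sums and the substitution $z\mapsto zw$ preserve $B$-regularity. In products and quotients the constants add. The function $W(w|\cdot)$ is $b$-regular, with $b=b_0\theta/(1-\theta)$.

**Lemma 1.** *For every irreducible automaton $H$ there is a positive $b$-regular function $r_H$ such that*

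$$p_H(w|z)=e^{-|w|P(H)}\,W(w|\omega)\,\frac{r_H(zw)}{r_H(z)},\tag{4}$$

*set equal to zero if $zw$ is undefined, is the probability that a Markov chain on positions, started at $z$, emits $w$. Any stationary probability $m_H$ of this chain charges every state and satisfies $\mu^H[w]=\int p_H(w|z)\,dm_H(z)$. If $H$ has at most $k$ states, then $p_H(u|z)\ge e^{-Ck}$ whenever $zu$ is defined and $|u|\le k$.*

**Proof.** The operator $\mathcal LF(z)=\sum_xW(x|\omega)F(zx)$, where the sum is over readable letters, preserves $b$-regularity because $(b_0+b)\theta=b$. The $b$-regular functions with $\sum_qF(q,\omega_0)=1$ form a compact convex set. Schauder's theorem, applied to $\mathcal L$ followed by normalization, gives an eigenfunction $r_H$ with eigenvalue $e^P>0$. It is positive by irreducibility.

Formula (4), with $P$ in place of $P(H)$, therefore defines a Feller chain on a compact space. Stationary probabilities exist, and they charge every state by irreducibility. The law of the emitted letters is then invariant and satisfies (1). Hence it equals $\mu^H$, and $P=P(H)$.

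For the last assertion, note that $|P(H)|\le\log|\Lambda|+\|\phi\|_\infty$. Choose a word $u'$ of length at most $k$ leading from $qu$ back to $q$. The inequality $p_H(u'|zu)\le1$ gives $r_H(zu)\ge e^{-Ck}r_H(z)$, and we insert this in (4). ∎

Note that every $p_H(w|\cdot)$ is $3b$-regular.

Let $A$ be the automaton obtained from $G$ by merging states from which the same words are readable. This is the Fischer cover of $L(G)$, and it is irreducible and aperiodic. A readable word $u$ is *synchronizing* if $au$ is the same for all states $a$ of $A$ for which it is defined. We use two facts from Lind and Marcus 1995, Sections 3.3 and 3.4: a nonempty synchronizing word $u_*$ exists, and if $G\in\mathcal F_k$ then every word of $L_k(G)$ is synchronizing.

Fix $d\ge1$ such that any state of $A$ leads to any state by a nonempty word of length at most $d$, and distinct states have distinct sets of readable words of length $d$. We write $p,r,m$ for $p_A,r_A,m_A$. When $zw$ is defined, $p(w|z)\asymp W(w)\asymp\mu[w]$.

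**Lemma 2.** *(i) There is $\vartheta<1$ such that $ce^{-\gamma n}\le W(w)\le C\vartheta^n$ for all $w\in L_n(G)$. Some $w\in L_n(G)$ satisfies $W(w)\le Ce^{-\gamma n}$.*

*(ii) Let $\tau$ be a stopping time for the letters emitted by the chain $p$. Suppose that, whenever $\tau>t$, some word $v$ with $1\le|v|\le N$ is readable from the current state and forces $\tau\le t+|v|$ if it is emitted next. Then, from any initial position,*

$$\mathbb E\tau\le Ce^{\gamma N},\qquad\mathbb P(\tau>n)\le2\exp(-cne^{-\gamma N}).$$

**Proof.** (i) Close a path spelling $w$ into a cycle by adding at most $d$ letters. The mean of $\phi$ on the resulting periodic orbit is at least $-\gamma$, which gives the lower bound. Integrating $\sum_{j<n}\phi\circ\sigma^j$ against a minimizing measure gives the last assertion.

Since $L(G)$ is not a single periodic orbit, some state of $A$ has two outgoing transitions. By irreducibility, a path meets such a state at least once every $|A|$ steps. There each transition has probability at most $1-c$, which gives the upper bound.

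(ii) Make successive attempts to emit the prescribed word, each ending at the first wrong letter or at success. By (i), conditionally on the past, an attempt has mean duration at most $C$ and succeeds with probability at least $ce^{-\gamma N}$. Thus the mean remaining time, given any past, is at most $Ce^{\gamma N}$. Markov's inequality, applied on consecutive time intervals of twice this length, gives the tail bound. ∎

A *copy* of $A$ in an automaton $H$ is a nonempty set $K$ of states, with a map $\pi:K\to A$, having the following property. Whenever $q\in K$ and $\pi(q)x$ is defined, $qx$ is defined, lies in $K$, and satisfies $\pi(qx)=\pi(q)x$. We call these transitions *inner*. The copy has *diameter at most $N$* if nonempty inner paths of length at most $N$ lead from every state of $K$ to every state of $K$.

For $z=(q,\omega)$ with $q\in K$, we write $p(w|z)=p(w|\pi(q),\omega)$ and

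$$\Pi F(z)=\sum_xp(x|z)F(zx).$$

Let $\overline F$ be the mean of $F$ under a fixed stationary probability of $\Pi$. This probability projects to a stationary probability for $A$, so $\overline{p(w|\cdot)}=\mu[w]$. If the diameter is finite, it charges every state of $K$.

**Lemma 3.** *Let $K$ be a copy of diameter at most $N$, and put $T=e^{\gamma N}$. Let $\epsilon>0$, and let $V$ and $F$ be regular functions on $K\times\Omega$ with $e^\epsilon V=\Pi V+F$. Then $\sup V\le e^{C\epsilon T}\inf V$.*

**Proof.** Let $q$ be a state over which $V$ attains its maximum, and put $v=V(q,\cdot)$. Let $Z_j$ be the chain $\Pi$, and let $\tau\ge1$ be its first visit to $q$. Lemma 2 gives $\mathbb E_z\tau\le CT$. Iterating the equation up to time $\tau$, we get

$$V(z)=\mathbb E_z\big[e^{-\epsilon\tau}V(Z_\tau)\big]+\mathbb E_z\sum_{j<\tau}e^{-\epsilon(j+1)}F(Z_j).\tag{5}$$

Jensen's inequality gives $\inf V\ge e^{-C\epsilon T}\inf v$. It remains to bound the oscillation of $v$.

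Let $Rv(\omega)=\sum_wp(w|q,\omega)v(\omega w)$, where $w$ runs over the first return words to $q$. Over $q$, equation (5) reads $v=Rv+g_1-g_2$. Here $g_1$ is the last term of (5) and $g_2=\mathbb E[(1-e^{-\epsilon\tau})V(Z_\tau)]$. Writing the expectations as sums over words shows that $g_1$ and $g_2$ are regular.

We have $g_2\le C\epsilon T\sup v$. At a minimum point of $v$ we have $v\le Rv$, and hence $g_1\le g_2$. By regularity, $g_1\le C\epsilon T\sup v$ everywhere. Let $\mathrm{var}_j$ denote the largest difference of values over pairs $\omega\sim_j\omega'$. Using regularity again,

$$\mathrm{var}_j(g_1-g_2)\le C\theta^j\epsilon T\sup v.$$

Put $\rho_j=e^{-3b\theta^j}$. If $\omega\sim_j\omega'$, then $p(w|q,\omega')\ge\rho_j\,p(w|q,\omega)$ for every $w$. The two return words can thus be coupled to agree with probability at least $\rho_j$. As they are nonempty,

$$\mathrm{var}_jRv\le\rho_j\,\mathrm{var}_{j+1}v+(1-\rho_j)\,\mathrm{var}_0v.$$

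The numbers $D_j=\mathrm{var}_0v-\mathrm{var}_jv$ therefore satisfy $D_j\ge\rho_jD_{j+1}-C\theta^j\epsilon T\sup v$. Now $D_0=0$, $D_j\to\mathrm{var}_0v$ and $\prod_j\rho_j>0$. Iterating, we obtain $\mathrm{var}_0v\le C\epsilon T\sup v$. Since regularity gives $\sup v\le C\inf v$, we conclude that $\sup v\le(1+C\epsilon T)\inf v$. ∎

A transition which is not inner is an *exit* if it starts in $K$, and an *entrance* if it ends in $K$. It may be both. By stationarity, a given step of the stationary chain of $H$ is an exit and is an entrance with the same probability, which we call $\xi$. We abbreviate $m_H(K\times\Omega)$ to $m_H(K)$.

**Proposition 4.** *Let $H$ be an irreducible automaton containing a copy $K$ of diameter at most $N$ which has an exit. Then $\epsilon=P(H)>0$. Put $T=e^{\gamma N}$, and write $\approx$ for equality up to a factor between $e^{-C\epsilon T}$ and $e^{C\epsilon T}$. Then:*

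*(a) the function $f(q,\omega)=r_H(q,\omega)/r(\pi(q),\omega)$ satisfies $f(z)\approx f(z')$ on $K\times\Omega$;*

*(b) $\int_{K\times\Omega}F\,dm_H\approx m_H(K)\,\overline F$ for every regular $F$;*

*(c) $\xi\approx(1-e^{-\epsilon})\,m_H(K)$;*

*(d) the probability that the first $n$ transitions are inner and spell $w$ is at most $m_H(K)\,e^{-\epsilon(n-CT)}\mu[w]$.*

An exit always exists when $L(H)\neq L(G)$. Indeed, without one, irreducibility forces $K$ to contain every state, and the two languages coincide.

**Proof.** Along an inner path, (4) gives

$$p_H(w|z)=e^{-|w|\epsilon}\,p(w|z)\,f(zw)/f(z).\tag{6}$$

Let $\chi(z)$ be the probability that the next transition from $z$ is an exit. This function is regular. Summing (6) over single letters gives $e^\epsilon f=\Pi f+e^\epsilon f\chi$. Taking means,

$$(1-e^{-\epsilon})\,\overline f=\overline{f\chi}>0.\tag{7}$$

Hence $\epsilon>0$, and (a) follows from Lemma 3.

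Let $\kappa$ be the measure $m_H/f$ on $K\times\Omega$. Apply the stationarity of $m_H$ to $V/f$, where $V\ge0$, and keep only the inner transitions. By (6) we get $\kappa(V)\ge e^{-\epsilon}\kappa(\Pi V)$. Thus $\iota=e^\epsilon\kappa-\kappa\Pi$ is a positive measure, of mass $(e^\epsilon-1)\kappa(1)$.

Given a regular $F$, put $V=\sum_{j\ge0}e^{-\epsilon(j+1)}\Pi^jF$. This function is regular, since $\Pi^jF(z)=\sum_{|w|=j}p(w|z)F(zw)$. It satisfies $e^\epsilon V=\Pi V+F$, so Lemma 3 gives $V\approx\overline V=\overline F/(e^\epsilon-1)$. Therefore

$$\kappa(F)=\iota(V)\approx\kappa(1)\,\overline F.$$

Together with (a), this proves (b).

For (c), take $F=\chi$ in (b) and use (7) and (a). For (d), take $F=p(w|\cdot)$ and use (6) and (a). ∎

We can now prove Theorem A. Present $L(H)$ by the automaton whose states are the words of $L_k(H)$, each state recording the last $k$ letters. Let $K=L_k(G)$, and let $\pi(u)$ be the state of $A$ reached after the synchronizing word $u$. This is a copy of diameter at most $k+d$, so Proposition 4 applies with $T\asymp e^{\gamma k}$.

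A path spelling $w\in L_n(G)$ lies in $K$ at time $k$ and is inner afterwards. Either it is entirely inner, or its last transition which is not inner is an entrance at some time $1\le t\le k$. By (6), (a) and (c), the paths with a given $t$ have total probability at most

$$C\xi\,e^{-\epsilon(n-t-CT)}\,W(w_{t+1}\cdots w_n)\le C\epsilon\,e^{-\epsilon(n-CT)}\,e^{\gamma t}\,\mu[w].$$

Here we used $k\le CT$ and $W(w_1\cdots w_t)\ge ce^{-\gamma t}$. Summing over $t$ and adding (d),

$$\mu^H[w]\le(1+C\epsilon T)\,e^{-\epsilon(n-CT)}\,\mu[w].$$

Since $1+C\epsilon T\le e^{C\epsilon T}$, this proves (2).

Suppose that $S_n$ contains every word of $L_{k+1}(G)$. Then every $H\in\mathcal F_k$ with positive likelihood satisfies $L(H)\supset L(G)$. If also $n>Ce^{\gamma k}$, inequality (2) gives $\mathcal M^n(\mathcal F_k)=\{G\}$. By Lemma 2(ii) with $N=k+1+d$, the probability that some word is missing is at most $2|\Lambda|^{k+1}\exp(-cne^{-\gamma k})$. This proves (3) for $n>Ce^{\gamma k}$. For smaller $n$, (3) is trivial once its constant $C$ is enlarged. The last assertion follows from the Borel–Cantelli lemma. ∎

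## 4. PROOF OF THEOREM B

Fix a grammar $H$ with at most $k$ states and $L(H)\ne L(G)$, and put $T=e^{\gamma k}$. We split the likelihood of $H$ according to whether its path has joined a copy of $A$. The two parts are estimated in the next two lemmata.

Choose a constant $\alpha>0$ such that $4e^{3b}\alpha\le p(u|z)$ whenever $|u|=d$ and $zu$ is defined. A state $q$ of $H$ *imitates* a state $a$ of $A$ if, for all $u\in\Lambda^d$,

$$p_H(u|q,\omega_0)\ge\alpha\iff au\text{ is defined}.\tag{8}$$

By the choice of $d$, each $q$ imitates at most one $a$.

A pair $(a,q)$ is *good* if for every word $w$ readable from $a$, including the empty word, $qw$ is defined and imitates $aw$. There are at most $k$ good pairs. They form a set closed under the moves $(a,q)\mapsto(ax,qx)$, with $x$ readable from $a$.

A pair is *final* if it belongs to a minimal nonempty closed set of good pairs. These minimal sets project onto disjoint copies $K_1,\dots,K_l$ of $A$ in $H$, each of diameter at most $k$. Possibly $l=0$.

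For positions $z=(a,\omega)$ and $y=(q,\omega')$ put

$$B_n(z,y)=\sum_w\sqrt{p(w|z)\,p_H(w|y)},$$

where the sum is over the words of length $n$ for which $(aw,qw)$ is defined and not final.

**Lemma 5.** *There is a constant $c>0$ such that, with $s=c/T$, we have $B_n\le e^{-s(n-k-d)}$ for all $n$.*

**Proof.** We may assume that $(a,q)$ is not final, since otherwise $B_n=0$. We claim that some word $v$ with $1\le|v|\le k+d$ satisfies one of the following:

$$(av,qv)\text{ is final},\qquad\text{or}\qquad\big(\sqrt{p(v|z)}-\sqrt{p_H(v|y)}\big)^2\ge c/T.\tag{9}$$

If $(a,q)$ is good, a word of length at most $k$ leads to a final pair.

If it is not good, let $w$ be a shortest word readable from $a$ such that $qw$ is undefined or does not imitate $aw$. The pairs reached by the proper prefixes of $w$ are distinct, and in each of them the second coordinate determines the first. Hence $|w|\le k$ and $p(w|z)\ge c/T$. If the ratio $p_H(w|y)/p(w|z)$ is outside $[1/2,2]$, take $v=w$.

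Otherwise $qw$ is defined, and some $u\in\Lambda^d$ violates (8) for the pair $(aw,qw)$. Take $v=wu$. If $awu$ is defined, then

$$p_H(v|y)\le2p(w|z)\,e^{3b}\alpha\le p(v|z)/2,\qquad p(v|z)\ge c/T.$$

If $awu$ is undefined, then $p(v|z)=0$ and $p_H(v|y)\ge\frac12p(w|z)e^{-3b}\alpha\ge c/T$. This proves the claim.

Let $\mathcal U$ consist of $v$ and the words $v_1\cdots v_{i-1}x$ with $i\le|v|$ and $x\ne v_i$. Every sequence has exactly one prefix in $\mathcal U$, so $p(\cdot|z)$ and $p_H(\cdot|y)$ are probabilities on $\mathcal U$. Let $\sum'$ denote the sum over the $u\in\mathcal U$ for which $(au,qu)$ is defined and not final. Then

$${\sum}'\sqrt{p(u|z)\,p_H(u|y)}\le1-c/T.$$

In the first case of (9) this follows from the Cauchy–Schwarz inequality, since $v$ is omitted and $p(v|z)\ge c/T$. In the second case it follows from the identity $\sum\sqrt{pp_H}=1-\frac12\sum(\sqrt p-\sqrt{p_H})^2$.

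The set $\mathcal U$ has at most $|\Lambda|$ words of each length. Hence, for small $s$, Lemma 2 gives

$${\sum}'\sqrt{p(u|z)\,p_H(u|y)}\,(e^{s|u|}-1)\le C\sum_{i\ge1}\vartheta^{i/2}(e^{si}-1)\le Cs.$$

Taking $s$ to be a small enough multiple of $1/T$, we get $\sum'\sqrt{pp_H}\,e^{s|u|}\le1$.

For $n\le k+d$ the lemma holds because $B_n\le1$. For larger $n$ it follows by induction from

$$B_n(z,y)={\sum}'\sqrt{p(u|z)\,p_H(u|y)}\;B_{n-|u|}(zu,yu).\qquad∎$$

Let $\Gamma(w)$ be the probability that the stationary chain of $H$ emits $w$ and then lies in $K_1\cup\dots\cup K_l$.

**Lemma 6.** *If $l\ge1$, then $\epsilon=P(H)\ge e^{-Ck}$, and for every $w\in L_n(G)$*

$$\Gamma(w)\le\mu[w]\exp\{-\epsilon(n-Cke^{\gamma^*k})\}.$$

**Proof.** Proposition 4 applies to each $K_i$. Let $\xi_i$ be the corresponding exit probability. Some state has mass at least $1/k$, and from it a path of length at most $k$ ends with an exit of $K_1$. By Lemma 1 and (c),

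$$e^{-Ck}\le\xi_1\le\epsilon\,e^{C\epsilon T}.$$

Treating the cases $\epsilon T\ge1$ and $\epsilon T<1$ separately gives $\epsilon\ge e^{-Ck}$.

By (d) and the disjointness of the copies, the paths which are entirely inner for some $K_i$ contribute at most $e^{-\epsilon(n-CT)}\mu[w]$ to $\Gamma(w)$.

Each remaining path is determined by its initial state $q_0$. It ends in some $K_i$ and contains an entrance of $K_i$. Stop the path just after this entrance, and erase the loops from the part before the entrance. We obtain a path from $q_0$ which spells a word $u$ of length at most $k$ and ends with an entrance of $K_i$. Thus

$$\int_{\{q_0\}\times\Omega}p_H(u|y)\,dm_H(y)\le\xi_i\le\epsilon\,e^{C\epsilon T}.\tag{10}$$

We claim that $W(u)\ge ce^{-\gamma^*k}$. If $G\notin\mathcal F_1$, this follows from the definition of $\gamma^*$, applied to the periodic orbit of $uuu\cdots$.

If $G\in\mathcal F_1$, consider consecutive letters $x,x'$ of $u$. The state $q$ between them differs from $q_0$. So the original path entered $q$ just before leaving it by $x'$, and it entered by $x$ because $H$ is a grammar. Therefore $xx'$ occurs in $w$. As $G$ has memory one, $u$ is readable in $G$, and Lemma 2 gives the claim.

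For $y$ over $q_0$, both $yw$ and $yu$ lie over $K_i$. By (4) and (a),

$$\frac{p_H(w|y)}{p_H(u|y)}\le Ce^{-\epsilon(n-|u|)}\,\frac{W(w)}{W(u)}\,e^{C\epsilon T}\le Ce^{\gamma^*k}\,e^{-\epsilon(n-CT)}\,\mu[w].$$

Combining this with (10) and summing over at most $k$ initial states,

$$\Gamma(w)\le(1+C\epsilon ke^{\gamma^*k})\,e^{-\epsilon(n-CT)}\,\mu[w].$$

Since $T\le e^{\gamma^*k}$, the lemma follows. ∎

To prove Theorem B, generate $w=S_n$ by the chain $p$ from a position $z=(a,\omega)$ with law $m$. Let $\Delta$ be the contribution to $\mu^H[w]$ of the initial states $q$ for which $(aw,qw)$ is defined and not final. Then $\mu^H[w]\le\Gamma(w)+\Delta$.

By regularity, $\Delta$ is at most $C$ times the sum of $p_H(w|q,\omega_0)$ over these states. Using $p(w|z)\le C\mu[w]$, Lemma 5 and $s(k+d)\le C$, we get

$$\mathbb E\sqrt{\Delta/\mu[w]}\le C\sum_q\int B_n(z,(q,\omega_0))\,dm(z)\le Cke^{-sn}.$$

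Thus $\Delta\le e^{-sn}\mu[w]$ outside an event of probability at most $Cke^{-sn/2}$.

Suppose that we are outside this event and that $n\ge C_1ke^{\gamma^*k}$, with $C_1$ a large constant. If $l=0$, then $\Gamma=0$ and $\mu^H[w]<\mu[w]$. If $l\ge1$, Lemma 6 gives

$$\mu^H[w]/\mu[w]\le e^{-\epsilon}+e^{-sn}<1,$$

because $\epsilon\ge e^{-Ck}$ while $sn\ge cC_1k$.

There are at most $k(k+1)^{k|\Lambda|}$ grammars in $\mathcal S_k$. Summing the exceptional probabilities over them gives the stated bound. The last assertion follows from the Borel–Cantelli lemma. ∎

## 5. PROOF OF THEOREM C

The competitor is obtained by forbidding one rare word. Throughout this section $k$ is large.

Put $N=k-|A|\,|\Lambda|\,|u_*|$. Start with $u_*$, connect it by at most $d$ letters to a word of $L_N(G)$ of smallest weight $W$, and truncate to length $N$. By Lemma 2 we obtain a word $v\in L_N(G)$ which begins with $u_*$ and satisfies

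$$\beta:=\sup_zp(v|z)\le Ce^{-\gamma k}.$$

Let $E$ be the product of $A$ with the usual string matching automaton of $v$. Its states are the triples $(a,x,i)\in A\times\Lambda\times\{0,\dots,N\}$. When $ax'$ is defined we set $(a,x,i)x'=(ax',x',i')$, where $i'$ is the length of the longest suffix of $v_1\cdots v_ix'$ which is a prefix of $v$. After $N$ steps, the last two coordinates depend only on the last $N$ letters.

Delete the states with $i=N$. Let $H$ be an irreducible component of largest pressure in what remains, and write $P(H)=-\epsilon$.

**Lemma 7.** *The grammar $H$ exists and belongs to $\mathcal S_k$. It belongs to $\mathcal F_k$ if $G$ has finite memory. Moreover $\epsilon\asymp e^{-\gamma k}$.*

**Proof.** Let $s_n$ be the probability that $v$ does not occur in $S_n$. We have $s_n=1$ for $n<N$, and $s_n-s_{n+1}\le\beta s_{n+1-N}$ for $n+1\ge N$. Since $(1-2\beta)^N\ge1/2$, induction gives $s_{n+1}\ge(1-2\beta)s_n$ for all $n$. With Lemma 2(ii),

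$$(1-2\beta)^n\le s_n\le2\exp(-cne^{-\gamma k}).\tag{11}$$

In particular, arbitrarily long paths survive the deletion, so $H$ exists.

The words of $L_n(G)$ avoiding $v$ are those spelled by surviving paths. Such a path splits into a number of pieces bounded independently of $n$, each being a single transition or lying in one component. Summing (1) over the words of each component gives $n^{-1}\log s_n\to-\epsilon$. Now (11) gives $\epsilon\asymp e^{-\gamma k}$.

Every state $(a,x,i)$ of $H$ ends a long path, whose last $i$ letters are $v_1\cdots v_i$. If $i\ge|u_*|$, these letters determine $a$ and $x$. So $H$ has at most $N+|A|\,|\Lambda|\,|u_*|=k$ states. If $G$ has finite memory, then $G\in\mathcal F_N$ for large $k$. The last $N$ letters then determine the whole state, and hence $H\in\mathcal F_N\subset\mathcal F_k$. ∎

**Lemma 8.** *There is an integer $J\le Ck$ such that, with $\eta=(J+1)\epsilon$, for all $n\ge J$ and $w\in\Lambda^n$,*

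$$\mu^H[w]\le e^{n\epsilon+4\eta}\mu[w],\qquad\mu(S_n\in L_n(H))\le e^{-n\epsilon}+3\eta.$$

**Proof.** We first recall that, for regular $F$ on $A\times\Omega$ and some constant $\vartheta_1<1$,

$$|\Pi^jF-m(F)|\le C\vartheta_1^{\,j}\,m(F).\tag{12}$$

Indeed, on the left infinite paths of the aperiodic automaton $A$, the operator $\Pi$ is a normalized transfer operator with Hölder potential. Its iterates converge exponentially fast on Hölder functions (Parry and Pollicott 1990, Theorem 2.2), and the Hölder norm of $F$ is at most $Cm(F)$. This gives (12) at the positions which end such paths. It extends to all positions, because after $j$ steps any position agrees with one of these in its state and last $j$ letters, and all the functions $\Pi^iF$ are regular with a common constant.

Define $\Pi$ and $\overline F$ on $E\times\Omega$ as in Section 3, with $\pi$ the first coordinate. If $F$ is regular, then $\Pi^NF$ is a regular function of $(a,\omega)$ alone. By (12) and Lemma 7, we can choose $N\le J\le Ck$ so that

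$$|\Pi^JF-\overline F|\le\epsilon\overline F\quad\text{for every $3b$-regular }F.$$

By Lemma 2(ii), we can also require that $u_*$ occurs in $S_J$ with probability at least $1-\epsilon$. Note that $\eta\to0$ as $k\to\infty$.

Let $\widehat\Pi$ be $\Pi$ killed outside $H$. Put $g(q,\omega)=r_H(q,\omega)/r(\pi(q),\omega)$ over $H$, and $g=0$ elsewhere. Along paths of $H$,

$$p_H(w|z)=e^{|w|\epsilon}\,p(w|z)\,g(zw)/g(z).$$

Hence $\widehat\Pi g=e^{-\epsilon}g$, and the probability $\lambda$ proportional to $m_H/g$ satisfies $\lambda\widehat\Pi=e^{-\epsilon}\lambda$.

The first identity gives $g\le e^{J\epsilon}\Pi^Jg\le e^\eta\,\overline g$. The second shows that $\lambda\Pi^J-e^{-J\epsilon}\lambda$ is a positive measure of mass at most $J\epsilon$. Consequently, for $3b$-regular $F$,

$$\overline F-\eta\sup F\le\lambda(F)\le e^\eta\,\overline F.\tag{13}$$

In particular $\lambda(g)\ge(e^{-\eta}-\eta)\sup g\ge e^{-3\eta}\sup g$. Therefore

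$$\mu^H[w]=\frac{\lambda\big(g\,p_H(w|\cdot)\big)}{\lambda(g)}\le e^{n\epsilon+3\eta}\,\lambda\big(p(w|\cdot)\big)\le e^{n\epsilon+4\eta}\mu[w].$$

For the second inequality, generate the sample by the stationary chain on $E\times\Omega$. Suppose that $S_n\in L_n(H)$ and that $u_*$ occurs in $S_J$. From time $J$ on, the state of the chain agrees with that of any path of $H$ spelling $S_n$. So it lies in $H$ at times $J,\dots,n$.

This last event has probability $\overline F$, where $F=\widehat\Pi^{\,n-J}1_H$. The function $F$ is $3b$-regular, is at most one, and has $\lambda(F)=e^{-(n-J)\epsilon}$. By (13),

$$\mu(S_n\in L_n(H))\le\epsilon+e^{-(n-J)\epsilon}+\eta\le e^{-n\epsilon}+3\eta.\qquad∎$$

To prove Theorem C we may assume $n\ge14(J+1)$, since otherwise the asserted bound is negative for a suitable $C$. Put $t=n\epsilon+4\eta$, and let $\delta$ be the probability that $\mu^H[S_n]>\mu[S_n]$. Lemma 8 gives

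$$1-e^{-t}-7\eta\le\sum_{w\in L_n(H)}\big(\mu^H[w]-\mu[w]\big)\le(e^t-1)\,\delta.$$

Using $(1-e^{-t})^{-1}\le1+1/t$ and $\eta/t\le(J+1)/n$, we obtain

$$\delta\ge e^{-t}\Big(1-7\eta-\frac{7(J+1)}n\Big)\ge e^{-t}(1-14\eta)\Big(1-\frac{7(J+1)}n\Big).$$

Since $\eta$ is small and at most $n\epsilon$, we have $e^{-t}(1-14\eta)\ge e^{-Cn\epsilon}$. Lemma 7 now gives the stated bound.

For the last assertions, apply this bound with $k=\min(k_n,\lceil2\gamma^{-1}\log n\rceil)$ and recall that both classes increase with $k$. ∎

## 6. PROOF OF THEOREM D

Assume (ii). By the Ergodic Theorem and the finiteness of $\mathcal S_k$, almost surely only grammars with $L(H)\supset L(G)$ remain compatible with the sample for large $n$. If $L(G)=\Lambda^{\mathbb N}$, this proves (i).

Otherwise, let $L(H)\supsetneq L(G)$. Then $P(H)>0$. Indeed, if $P(H)\le0$, then (1) would bound $\mu$ by a multiple of the ergodic measure $\mu^H$, forcing $\mu=\mu^H$ although the supports differ. Hence

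$$h(\mu^H)=P(H)-\int\phi\,d\mu^H>-\int\phi\,d\mu=h(\mu),$$

and (i) follows.

The converse is a consequence of the next lemma, since the grammar it provides is compatible with every sample. Collet, Galves and Lopes lowered the entropy by adapting the potential to a cycle of a given larger grammar. Here we adapt the cycle to the given potential.

**Lemma 9.** *If (ii) fails, there is a grammar $H$ with $L(H)\supset L(G)$ and $h(\mu^H)<h(\mu)$.*

**Proof.** Put $I=\int\phi\,d\mu$. Some invariant probability on $\Lambda^{\mathbb N}$ gives $\phi$ a mean $I'>I$. Since $L(G)\ne\Lambda^{\mathbb N}$, there are a state $a$ of $A$ and a letter $x$ with $ax$ undefined.

For each $M\ge2$, some word $u$ of length $M$ satisfies $\log W(u)\ge MI'-C$. We may assume that its first letter is $x$, since changing one letter alters $\log W$ by a bounded amount. Let $H$ be obtained from $A$ by attaching at $a$ a loop which spells $u$ through $M-1$ new states.

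Then $K=A$ is a copy of diameter at most $d$, with one exit. In Proposition 4, both $T$ and $\epsilon=P(H)$ are bounded independently of $M$.

At the new states the next letter is forced, so $h(\mu^H)\le m_H(K)\log|\Lambda|$. By Lemma 2, $h(\mu)>0$. We are therefore done unless $m_H(K)\ge h(\mu)/\log|\Lambda|$, which we now assume. Part (c) of Proposition 4 then gives $\epsilon\le C\xi$.

Part (b), applied to the regular function $\psi+\|\psi\|_\infty+1$, gives

$$\int_{K\times\Omega}\psi\,dm_H\ge m_H(K)\,I-C\epsilon.$$

Each new state has mass $\xi$, so $m_H(K)=1-(M-1)\xi$. By stationarity, the integral of $\psi$ over the new states is at least $\xi(MI'-C)$. Adding the two contributions,

$$\int\phi\,d\mu^H=\int\psi\,dm_H\ge I+\xi\big(M(I'-I)-C\big).$$

It follows that

$$h(\mu^H)-h(\mu)=\epsilon-\int\phi\,d\mu^H+I\le\xi\big(C-M(I'-I)\big),$$

which is negative for large $M$. Recording the last letter turns $H$ into a grammar with the same language. ∎

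## REFERENCES

Angluin, D. 1988. Identifying languages from stochastic examples. Technical report, Yale University.

Barron, A. and Cover, T. 1991. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Bowen, R. 1975. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Lecture Notes in Math. 470.

Bressaud, X., Fernández, R. and Galves, A. 1999. Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4.

Cho, G. and Meyer, C. 2000. Markov chain sensitivity measured by mean first passage times. *Linear Algebra Appl.* 316.

Collet, P., Galves, A. and Lopes, A. 1995. Maximum likelihood and minimum entropy identification of grammars. arXiv:cmp-lg/9504010.

Csiszár, I. and Shields, P. 2000. The consistency of the BIC Markov order estimator. *Ann. Statist.* 28.

Denker, M., Kesseböhmer, M., Lopes, A. O. and Lopes, S. R. C. 2024. Parametrized families of Gibbs measures and their statistical inference. arXiv:2408.01104.

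Fan, A.-H., Schmeling, J. and Troubetzkoy, S. 2007. Dynamical Diophantine approximation. arXiv:0705.4203.

Ferguson, A. and Pollicott, M. 2012. Escape rates for Gibbs measures. *Ergodic Theory Dynam. Systems* 32.

Gold, E. M. 1967. Language identification in the limit. *Information and Control* 10.

van Handel, R. 2011. On the minimal penalty for Markov order estimation. *Probab. Theory Related Fields* 150.

Horning, J. J. 1969. *A Study of Grammatical Inference.* Thesis, Stanford University.

Jurga, N. and Todd, M. 2022. Cover times in dynamical systems. arXiv:2204.05008.

Lind, D. 1989. Perturbations of shifts of finite type. *SIAM J. Discrete Math.* 2.

Lind, D. and Marcus, B. 1995. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press.

McGoff, K., Mukherjee, S., Nobel, A. and Pillai, N. 2015. Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.* 43.

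Parry, W. and Pollicott, M. 1990. *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics.* Astérisque 187–188.

Ruelle, D. 1978. *Thermodynamic Formalism.* Addison-Wesley.
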